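# Optimal Regularization Strength for Singular Learning Machines

Claude

*Autonomous unpublished manuscript*

Regularization is the usual remedy for overfitting in neural networks, and its effect depends on the strength given to it. Park, Murata, and Amari derived an optimal strength for models with a nonsingular Hessian, a condition that fails for networks with redundant units. In this letter, we remove that condition. For analytic losses and regularizers, we minimize the expected generalization error over all strengths and obtain the exact leading term of the minimum. The problem reduces to minimizing a function of one variable on the scale $n^{\kappa/2}$, where $n$ is the sample size and $\kappa\in(0,1]$ is rational. For three-layer tanh perceptrons with weight decay, we show that $\kappa=1$. When weight decay switches off the redundant units, the optimal strength is asymptotic to $c^*\sqrt n$ with an explicit $c^*>0$. The optimal error is then independent of the width to leading order, whereas the error of any bounded strength grows at least linearly with the width. We also propose a selection method that attains the optimal error without knowledge of the singularity. For regular models, we find the global optimum and correct a factor of two in the earlier formula.

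## 1 Introduction

The size of network that a task requires is rarely known. One therefore trains a network that is too large and controls it by adding a penalty $\alpha r(\theta)$ to the sum of the training losses. The strength $\alpha$ should make the expected generalization error as small as possible.

For regular models, this problem has been studied by second-order expansions. Building on Amari and Murata (1997), Park, Murata, and Amari (2004) gave a formula for the optimal strength and estimated it by a modified network information criterion (NIC). Their optimum is independent of $n$ and lowers the error by $O(n^{-2})$. Ueki and Fueda (2010) studied plug-in tuning of penalized likelihood, Watanabe (2015) developed a parallel theory for Bayesian hyperparameters, and Dæhlen, Hjort, and Hobæk Haff (2026) derived limit laws for tuned estimators. All of these works assume nonsingularity. An oversized network violates this assumption, and its errors behave differently (Hagiwara, 2002; Fukumizu, 2003). Park et al. (2004) left the relation between singularities and the strength as an open problem.

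Several results describe penalized estimators in nonregular problems when the strength is prescribed. The closest to ours is that of Watanabe (2009, chap. 6), who used resolution of singularities to find the limiting errors for strengths growing more slowly than every power of $n$. Knight and Fu (2000) obtained limit laws for bridge penalties with power-law strengths in linear regression, and Yoshida and Yoshida (2023) treated such penalties in nonidentifiable models. Optimal tuning has been analyzed in particular settings, including convex denoising (Oymak & Hassibi, 2016) and high-dimensional quadratic networks (Girardin et al., 2026). To our knowledge, the optimal strength has not been determined for general singular models, or even for an oversized tanh perceptron.

In this letter, we solve this problem to the leading order of the error. The main difficulty is that a singular model responds to the penalty on several scales, all of which must be compared. We prove that the largest of these scales is always at least as good as the others (section 2). We then give a method that attains the optimum from data (section 3) and compute the optimum for perceptrons (section 4). The proofs are collected in the appendixes.

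## 2 Theory of Regularization in Singular Models

**2.1 Learning Model.** Let $D=\{z_1,\dots,z_n\}$ consist of independent copies of a random variable $Z$, and let $\Theta\subset\mathbb R^m$ be a closed ball or box. Given a loss $d$, a regularizer $r$, and $\alpha\ge0$, the estimator is any measurable choice of

$$\bar\theta(D,\alpha)\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\sum_{p=1}^n d(z_p,\theta)+\alpha r(\theta)\Big\}.\tag{2.1}$$

We define

$$K(\theta)=E[d(Z,\theta)]-\min_{\theta'\in\Theta}E[d(Z,\theta')],\qquad \delta=\sqrt{2K},\qquad \mathcal E_n(\alpha)=E_D[K(\bar\theta(D,\alpha))].$$

Thus $\mathcal E_n$ is the expected generalization error in excess of the best value in the model. The set $\Theta_0=\{K=0\}$ may have positive dimension and singular points. Let $\theta^*$ minimize $r$ on $\Theta_0$; it need not be unique. We subtract a constant so that $r(\theta^*)=0$, and put $\ell(z,\theta)=d(z,\theta)-d(z,\theta^*)$. The letter $C$ denotes constants that may change from line to line. The following conditions are assumed throughout.

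- **A1.** The functions $r$ and $\ell(z,\cdot)$ extend holomorphically to a fixed complex neighborhood $\Theta_{\mathbb C}$ of $\Theta$, and $E[\sup_{\Theta_{\mathbb C}}|\ell(Z,\cdot)|^6]<\infty$.
- **A2.** $E[\ell(Z,\theta)^2]\le CK(\theta)$ on $\Theta$.
- **A3.** The point $\theta^*$ can be chosen in the interior of $\Theta$ with $\nabla r(\theta^*)\ne0$.

Condition A2 is the usual variance condition of singular learning theory. It is automatic in the regular case, even for a misspecified model. The condition $\nabla r(\theta^*)\neq0$ is also needed in the formula of Park et al. (2004). All three conditions hold for least squares with weight decay in tanh networks of any depth, provided that the inputs are bounded, the noise is independent and gaussian, the teacher is nonzero and realizable, and $\Theta$ is a large ball centered at zero.

For $K(\theta)>0$, we use the generalized score (cf. Dacunha-Castelle & Gassiat, 1999) and its empirical process,

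$$s_\theta=\frac{K(\theta)-\ell(\cdot,\theta)}{\delta(\theta)},\qquad \xi_n(\theta)=\frac1{\sqrt n}\sum_{p=1}^n s_\theta(z_p).$$

With $t=\sqrt n\,\delta(\theta)$, we have $nK=t^2/2$, and the objective in equation 2.1 is, up to a constant,

$$F_n=\tfrac12t^2-t\,\xi_n+\alpha r.\tag{2.2}$$

Let $S$ be the closure of $\{s_\theta\}$ in $L^2$, and let $\xi$ be the centered gaussian process on $S$ with covariance $E[s(Z)s'(Z)]$. For processes, $\|\cdot\|$ is the supremum norm. We write $a_+=\max(a,0)$.

**2.2 Optimal Strength.** We need three lemmas. The first is the standard form of Watanabe (2009), with the regularizer resolved together with the loss. We write $\delta(u)$ for $\delta(g(u))$, and similarly for other functions.

**Lemma 1.** *There are a finite disjoint union $U$ of cubes $[0,1]^m$ and a continuous surjection $g:U\to\Theta$ such that on each cube*

$$\delta(u)=\delta_0(u)u^k,\qquad r(u)=r_0(u)u^l,\tag{2.3}$$

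*where $\delta_0,r_0$ are continuous without zeros and $2k,l$ are nonnegative integer multi-indices. The score and $\xi_n$ extend continuously to $U$, the set $S=s(U)$ is compact, and $\xi$ has a continuous version. Moreover, $\xi_n$ converges in law to $\xi\circ s$ in $C(U)$, and $\sup_nE\|\xi_n\|^6<\infty$.*

The second lemma introduces an exponent that measures how quickly the penalty can be lowered by leaving $\Theta_0$.

**Lemma 2.** *There are a unique $\kappa\in(0,1]$ and constants $C_1,C_2>0$ such that $r\ge-C_1\delta^\kappa$ on $\Theta$, while for every small $\epsilon>0$ some $\theta$ has $\delta(\theta)=\epsilon$ and $r(\theta)\le-C_2\epsilon^\kappa$. The number $\kappa$ is rational. With $\bar t=\sqrt n\,\delta(\bar\theta)$ and $\tau=(\alpha n^{-\kappa/2})^{1/(2-\kappa)}$,*

$$\bar t\le C(\tau+\|\xi_n\|),\qquad \min(\tau,\sqrt n)\le C(\bar t+\|\xi_n\|).\tag{2.4}$$

For real $\gamma\le\kappa$ and $s\in S$, define

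$$\rho_\gamma(s)=\liminf_{\delta(\theta)\downarrow0,\ s_\theta\to s}\frac{r(\theta)}{\delta(\theta)^\gamma},$$

with value $+\infty$ if there is no such approach to $s$. These functions are lower semicontinuous and do not depend on $g$. By lemma 2, $\rho_\gamma\ge0$ for $\gamma<\kappa$, and $\rho:=\rho_\kappa$ has a finite negative minimum. For $c>0$, the limit form of equation 2.2 is

$$Y_{\gamma,c}(t,s)=\tfrac12t^2-t\xi(s)+c\rho_\gamma(s)t^\gamma\quad(t>0),\qquad Y_{\gamma,c}(0,s)=0.\tag{2.5}$$

Given a finite set $\Gamma$, we say that a sequence $\alpha_n$ has *type* $(\gamma,c)$ if, for every $\gamma'\in\Gamma$, the sequences $\alpha_nn^{-\gamma'/2}$ and $cn^{(\gamma-\gamma')/2}$ have the same limit in $[0,\infty]$.

**Lemma 3.** *For each $\gamma\le\kappa$ and $c>0$, almost surely $Y_{\gamma,c}$ attains its minimum and all minimizers have the same first coordinate $T_{\gamma,c}$. There is a finite set $\Gamma\subset[0,\kappa]$, containing $0$ and $\kappa$, such that every sequence of type $(\gamma,c)$ satisfies*

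$$n\mathcal E_n(\alpha_n)\to\tfrac12E[T_{\gamma,c}^2].$$

*The same holds along subsequences, and every sequence $\alpha_n=O(n^{\kappa/2})$ has a subsequence with a type.*

Equation 2.5 exhibits a balance of bias and variance at the leading order. On the scale $\gamma=\kappa$, the penalty pushes the estimator along directions with $\rho<0$ and suppresses noise along directions with $\rho>0$. On smaller scales, it acts only on directions that the scale $\kappa$ excludes altogether. Let $S_0$ be the closure of $\{\rho<\infty\}$, let $T_0=\max_{S_0}\xi_+$, and put

$$R(0)=\tfrac12E[T_0^2],\qquad R(c)=\tfrac12E[T_{\kappa,c}^2]\quad(c>0).$$

We call a sequence $\alpha_n\ge0$ *optimal* if $\mathcal E_n(\alpha_n)\le\inf_{\alpha\ge0}\mathcal E_n(\alpha)+o(1/n)$. Our main result is the following.

**Theorem 1.** *(a) The function $R$ is continuous on $[0,\infty)$ and tends to infinity, and*

$$\inf_{\alpha\ge0}\mathcal E_n(\alpha)=\frac{R^*+o(1)}n,\qquad R^*=\min_{c\ge0}R(c).\tag{2.6}$$

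*(b) For every optimal sequence, the distance from $\alpha_n/n^{\kappa/2}$ to the set of minimizers of $R$ tends to zero. Conversely, $cn^{\kappa/2}$ is optimal for each positive minimizer $c$. Every sequence $\alpha_n=o(n^{\kappa/2})$ satisfies $\liminf n\mathcal E_n(\alpha_n)\ge R(0)$.*

*(c) If $\kappa=1$, then*

$$R(c)=\tfrac12E\Big[\sup_{s:\,\rho(s)<\infty}\big(\xi(s)-c\rho(s)\big)_+^2\Big].\tag{2.7}$$

*This function is convex and has a unique minimizer $c^*$, so every optimal sequence is $(c^*+o(1))\sqrt n$. We have $c^*>0$ if and only if $E[T_0\rho(\hat s)]>0$, where $\hat s$ is the almost surely unique maximizer of $\xi$ on $S_0$ and $0\cdot\infty=0$.*

Equation 2.7 is analogous to the denoising error of Oymak and Hassibi (2016) for convex penalties. Here, no convexity of the model or of the penalty is assumed.

**2.3 Regular Models.** Suppose that $\Theta_0=\{\theta^*\}$ and that $Q=\nabla^2K(\theta^*)$ is positive definite. With all derivatives taken at $\theta^*$, let

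$$V=Q^{-1}E[\nabla d\,\nabla d^\top]Q^{-1},\qquad b=Q^{-1}\big\{E[\nabla^2d\,Q^{-1}\nabla d]-\tfrac12\nabla^3K[V]\big\},$$

where $\nabla^3K[V]_i=\sum_{j,k}V_{jk}\partial_i\partial_j\partial_kK$. The leading covariance and bias of the unregularized estimator are $V/n$ and $b/n$.

**Theorem 2.** *In the regular case, $\kappa=1$ and $c^*=0$. Every sequence $\alpha_n\ge0$ with $\mathcal E_n(\alpha_n)\le\inf_{\alpha\ge0}\mathcal E_n(\alpha)+o(n^{-2})$ converges to*

$$\alpha_{\rm opt}=\frac{\big(2b^\top\nabla r+\operatorname{tr}\{V\nabla^2r\}\big)_+}{\nabla r^\top Q^{-1}\nabla r}.\tag{2.8}$$

The expansion behind this formula is of the classical kind cited in section 1. Theorem 1 makes the optimum global by excluding large strengths.

Theorem 1 of Park et al. (2004) has $b$ in place of $2b$. The missing term comes from the fluctuation of the empirical Hessian and the cubic term of $K$. For a direct check, take $Z\sim N(1,1)$, $d=\frac12(z-\theta^2)^2$, $r=\frac12(\theta^2-1)$, and $\Theta=[\frac12,2]$. For fixed $\alpha$, we have $\bar\theta^2=\bar z-\alpha/(2n)$ outside an exponentially rare event, where $\bar z$ is the sample mean. The best strength is therefore $0$. Since $Q=4$, $V=1/4$, and $b=-1/8$, equation 2.8 gives $0$, whereas the earlier formula gives $1/2$.

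## 3 Proposed Method

The quantities $\kappa$, $\rho$, and $R$ depend on the unknown distribution. We avoid estimating them by selecting the *exponent* of the strength on small samples and reusing it on the full sample. Choose integers $J,B,N$, depending on $n$, such that

$$\frac J{\log n}\to\infty,\qquad\frac BJ\to\infty,\qquad\frac{BN}n\to0,\qquad\frac{\log N}{\log n}\to1.\tag{3.1}$$

One choice is $J=\lceil\log^2n\rceil$, $B=\lceil\log^3n\rceil$, and $N=\lceil n/\log^4n\rceil$. Divide the set $D'$ of the first $BN$ examples into blocks $D_1,\dots,D_B$ of size $N$. Let $\hat a$ be the smallest minimizer of

$$L_{\rm blk}(a)=\frac1B\sum_{j=1}^B\frac1{BN}\sum_{z\in D'}d\big(z,\bar\theta(D_j,N^a)\big),\qquad a\in\Big\{0,\frac1J,\dots,1\Big\}.\tag{3.2}$$

Finally, train on all of $D$ with the strength $\hat\alpha=n^{\hat a}$.

**Theorem 3.** *Under condition 3.1,*

$$E_D\big[K(\bar\theta(D,\hat\alpha))\big]=\inf_{\alpha\ge0}\mathcal E_n(\alpha)+o(1/n).$$

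*The distance from $\hat\alpha/n^{\kappa/2}$ to the set of minimizers of $R$ tends to zero in probability.*

The error on the left includes the randomness of the selection. The method needs no value of $\kappa$, because $N^a=cN^{\kappa/2}$ implies $n^a=c^{\log n/\log N}n^{\kappa/2}$. Tuning on blocks and rescaling by a known exponent goes back to Marron (1987), and Bertail, Politis, and Romano (1999) studied subsampling with unknown rates. Lemma 3 is what justifies the extrapolation in a singular model.

## 4 Examples

**4.1 Toy Problems.** We first show that the modified NIC does not estimate the optimal strength consistently at a singularity. Let $Z\sim N((1,0)^\top,I)$, and use weight decay on $(u,v,w)\in[-2,2]^3$ with

$$d=\tfrac12(z^{(1)}-u)^2+\tfrac12(z^{(2)}-vw)^2.$$

Put $\lambda=\alpha/n$. Weight decay on a product acts as a lasso penalty (see Hoff, 2017). With probability tending to one, the solution is $\bar u=\bar z^{(1)}/(1+\lambda)$ and $\bar v^2=\bar w^2=(|\bar z^{(2)}|-\lambda)_+$. Hence $\kappa=1$ and, for a standard normal variable $\omega$,

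$$R(c)=\tfrac12\big\{1+c^2+E(|\omega|-c)_+^2\big\}.$$

The minimizer solves $c=E(|\omega|-c)_+$, so $c^*\approx0.436$ and $R^*\approx0.831<R(0)=1$.

For $\lambda\ge|\bar z^{(2)}|$, the modified NIC (Park et al., 2004, equation 2.22) equals, up to a constant,

$$\frac{\lambda^2(\bar z^{(1)})^2}{2(1+\lambda)^2}+\frac{\hat\sigma^2}{2n(1+2\lambda)},$$

where $\hat\sigma^2$ is the sample variance of $z^{(1)}$. This expression increases once $\lambda/(1+\lambda)>\hat\sigma^2/\{n(\bar z^{(1)})^2\}$. With probability tending to one, any minimizer of the criterion therefore has $\alpha\le\max(n|\bar z^{(2)}|,2)$. This bound is below half of the optimum with limiting probability $P(|\omega|<c^*/2)>0$.

We next show that every rational exponent in $(0,1/2]$ occurs. Let $l\le k$ be positive even integers, $Z\sim N(0,I_3)$, $\Theta=[-1,1]^3$, and

$$d=\tfrac12\big|z-(\theta_1^k,\theta_2^k,\theta_3)^\top\big|^2,\qquad r=\theta_1^l-\epsilon(\theta_2^l+\theta_3),\qquad\epsilon>0.$$

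Then $\kappa=l/k$. The coordinates separate, so $R(c)=R_1(c)+R_2(\epsilon c)$, with $R_1$ and $R_2$ independent of $\epsilon$ and continuous at zero. Here $2R_1(c)$ is the mean square of the minimizer of $\frac12t^2-\omega t+ct^\kappa$ over $t\ge0$. For $c>0$, a positive minimizer is smaller than $\omega$, so $R_1(1)<R_1(0)$. Thus $R(1)<R(0)$ for small $\epsilon$, and the optimal strength has exact order $n^{l/(2k)}$.

**4.2 Three-Layer Perceptrons.** Let $f(x,\theta)=\sum_{i=1}^Hv_i\varphi(w_i\cdot x)$ with $\varphi=\tanh$. The distribution of $x\in\mathbb R^{m_1}$ has compact support with nonempty interior. The output $y$ is $f^*(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$.

The teacher $f^*$ has $H_0$ units, $1\le H_0\le H$, and parameter $\theta_0=(v_j^*,w_j^*)_j$ of dimension $m_0=H_0(m_1+1)$. Without loss of generality, $v_j^*>0$ and the $w_j^*$ are nonzero and distinct up to sign. We take $d=\frac12(y-f)^2$ and $r=\frac12|\theta|^2-\text{const}$ on a ball centered at zero with radius greater than $|\theta_0|$.

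Weight decay may split teacher unit $j$ into $k_j$ copies. Let $\mathcal K$ be the set of positive integer vectors $k$ that minimize $\sum_j(v_j^{*2}/k_j+k_j|w_j^*|^2)$ subject to $\sum_jk_j\le H$. For $\zeta=((\dot v_j,\dot w_j,M_j)_j,\beta)$ with symmetric matrices $M_j$ and $\beta\in\mathbb R^{m_1}$, define

$$h_\zeta(x)=\sum_j\Big\{\dot v_j\varphi(w_j^*\cdot x)+v_j^*\varphi'(w_j^*\cdot x)\,\dot w_j\cdot x+\tfrac12\varphi''(w_j^*\cdot x)\,x^\top M_jx\Big\}+\beta\cdot x,$$

$$\Lambda_k(\zeta)=\sum_j\Big\{\frac{v_j^*\dot v_j}{k_j}+k_jw_j^*\cdot\dot w_j+\frac{k_j}{2v_j^*}\operatorname{tr}M_j-\frac{k_j^3}{2v_j^{*3}}w_j^{*\top}M_jw_j^*\Big\}.$$

Call $\zeta$ *$k$-feasible* if each $M_j$ is positive semidefinite of rank less than $k_j$, and $\beta=0$ when $\sum_jk_j=H$. Let $W$ be the centered gaussian process with covariance $E[h(x)h'(x)]$.

For the explicit case below, let $\psi(x)\in\mathbb R^{m_0}$ be the gradient of the teacher network with respect to its own parameter, and put

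$$Q_0=E[\psi\psi^\top],\quad A=Q_0^{-1}E[\psi x^\top],\quad\Sigma=E[(x-A^\top\psi)(x-A^\top\psi)^\top],\quad\mu=A^\top\theta_0.$$

**Theorem 4.** *(a) For every such teacher, $\kappa=1$ and*

$$R(c)=E\sup_{k\in\mathcal K,\ \zeta\ k\text{-feasible}}\Big\{\sigma W(h_\zeta)-\tfrac12E_x[h_\zeta^2]-c\Lambda_k(\zeta)-c|\beta|\Big\}.\tag{4.1}$$

*(b) Suppose that $H>H_0$ and $v_j^{*2}<2|w_j^*|^2$ for all $j$. For $\omega\sim N(0,I_{m_1})$, let $\beta_c$ maximize*

$$\Psi_c(\beta)=\sigma\beta^\top\Sigma^{1/2}\omega-\tfrac12\beta^\top\Sigma\beta-c(|\beta|-\mu\cdot\beta).$$

*Then $c^*$ is positive and is the unique solution of*

$$c=\frac{E[\,|\beta_c|-\mu\cdot\beta_c\,]}{\theta_0^\top Q_0^{-1}\theta_0}.\tag{4.2}$$

*Neither $c^*$ nor $R^*$ depends on $H$, and $R^*<\sigma^2(m_0+m_1)/2$. In contrast, every bounded sequence $\alpha_n$ satisfies*

$$\liminf n\mathcal E_n(\alpha_n)\ge\frac{\sigma^2}2\big\{m_0+\max(m_1,H-H_0)\big\}.\tag{4.3}$$

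Equation 4.2 has the denominator that equation 2.8 gives for the teacher's own architecture, but it multiplies $\sqrt n$. A single redundant unit thus changes the order of the optimal strength from $1$ to $\sqrt n$, and the order of the gain from $n^{-2}$ to $n^{-1}$.

## 5 Conclusion and Discussion

We have determined the smallest expected generalization error obtainable by choosing the regularization strength, without assuming identifiability or a nonsingular Hessian, and we have given a method that attains it. For oversized perceptrons, the bounded strengths suggested by the regular theory can be worse than the optimum by an arbitrarily large factor.

The results concern global minimizers, analytic models, and a fixed distribution as $n\to\infty$. They do not cover ReLU networks, and we have not tested the method at finite sample sizes. Theorem 3 is a leading-order statement and does not assert the $n^{-2}$ gain of theorem 2. When zero is the only minimizer of $R$ in a singular model, theorem 1 gives the optimal error but locates the strength only as $o(n^{\kappa/2})$. A finer location would require higher-order terms.

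## Appendix A. Proof of Lemma 1

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone & Milman, 1988, sec. 4). If $h\not\equiv0$ is analytic on a connected open set $O\subset\mathbb R^m$, there is a proper analytic surjection $g$ from an $m$-dimensional analytic manifold onto $O$ such that, in suitable coordinates centered at any point, $h\circ g$ is a monomial times a nonvanishing analytic function.

Write $\Theta=\{\pi_j\ge0\text{ for all }j\}$ with the usual linear or quadratic $\pi_j$. By A3, neither $K$ nor $r$ vanishes identically. Apply the theorem to $h=Kr\prod_j\pi_j$ on a neighborhood of $\Theta$. By unique factorization, each factor is also locally a monomial times a nonvanishing function.

Cover the compact set $g^{-1}(\Theta)$ by finitely many coordinate boxes, rescaled to $[-1,1]^m$, so small that $g$ extends holomorphically to the polydisc of radius $3$ with values in $\Theta_{\mathbb C}$. Cut the boxes into orthants, reflect these to $[0,1]^m$, and keep those on which every $\pi_j\ge0$. Their image is a closed subset of $\Theta$ containing its interior, so it is $\Theta$. This gives equation 2.3.

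On a cube, expand $\ell(z,g(u))=\sum_\nu\ell_\nu(z)u^\nu$. Cauchy's estimate and A1 give $\|\ell_\nu\|_{L^6}\le C2^{-|\nu|}$. For any $e\in L^2$, A2 shows that the analytic function $E[e(Z)\ell(Z,g(u))]$ is $O(u^k)$ on the cube. Its expansion in $u_i$ therefore has no power below $k_i$. Hence $\ell_\nu=0$ almost surely unless $\nu\ge k$ componentwise. With $s_\nu=E\ell_\nu-\ell_\nu$, we obtain the continuous extension

$$s(u)=\delta_0(u)^{-1}\sum_{\nu\ge k}s_\nu u^{\nu-k}.\tag{A.1}$$

Since $\{\delta>0\}$ is dense in $U$, we have $S=s(U)$.

The process $\xi_n$ is the same series with $s_\nu$ replaced by $n^{-1/2}\sum_ps_\nu(z_p)$. By the Marcinkiewicz–Zygmund inequality, these coefficients have $L^6$ norm at most $C2^{-|\nu|}$, uniformly in $n$. This proves the moment bound and makes the tails of the series uniformly small. The multivariate central limit theorem then gives convergence in $C(U)$.

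In the limit, $s_\nu$ is replaced by $\sum_j\omega_j\langle s_\nu,e_j\rangle$, where $(e_j)$ is an orthonormal basis of the closed span of all the $s_\nu$ and the $\omega_j$ are independent standard normal variables. By dominated convergence in $\nu$, the expected supremum error from truncating the sum over $j$ tends to zero. Thus, almost surely,

$$\xi(s)=\sum_j\omega_j\langle s,e_j\rangle\tag{A.2}$$

uniformly on $S$ along a fixed subsequence of partial sums. In particular, $\xi$ is continuous. ∎

## Appendix B. Proof of Lemma 2

Call a cube negative if $r_0<0$ on it. By A3 and $\nabla K(\theta^*)=0$, the points $\theta^*-\epsilon\nabla r(\theta^*)$ have $-r\asymp\epsilon$ and $\delta=O(\epsilon)$. Hence some negative cube has $k\ne0$. Let $\kappa$ be the least ratio $l_i/k_i$ over negative cubes and indices with $k_i>0$.

On every negative cube, $l\ge\kappa k$, so $r\ge-C_1\delta^\kappa$. The points just considered then force $\kappa\le1$. Take a minimizing cube and index $i$, and set all other coordinates equal to one. On this edge, $\delta$ takes all small values and $-r\asymp\delta^\kappa$. If $\kappa=0$, the endpoint $u_i=0$ would give a point of $\Theta_0$ with $r<0$, which is impossible. The two bounds on $r$ determine $\kappa$ uniquely.

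Put $X=\|\xi_n\|$. Comparison with $\theta^*$ gives $\frac12\bar t^2\le\bar tX+C_1\tau^{2-\kappa}\bar t^\kappa$, which implies the first bound in equation 2.4.

For the second, assume $\tau'=\min(\tau,\sqrt n)>0$ and fix a small $\eta$ with $\eta^2/2<C_2\eta^\kappa$. Comparison with the edge point at which $\delta=\eta\tau'/\sqrt n$ gives

$$-\bar tX-C_1\tau^{2-\kappa}\bar t^\kappa\le\tfrac12\eta^2\tau'^2+\eta\tau'X-C_2\tau^{2-\kappa}(\eta\tau')^\kappa.$$

If $\bar t,X\le\epsilon\tau'$, division by $\tau^{2-\kappa}\tau'^\kappa\ge\tau'^2$ yields $C_2\eta^\kappa\le\eta^2/2+\eta\epsilon+\epsilon^2+C_1\epsilon^\kappa$. This is false for a small fixed $\epsilon$, which proves the bound. Both bounds hold with any continuous function in place of $\xi_n$. ∎

## Appendix C. Proof of Lemma 3

Let $\Gamma$ consist of $0$ and all ratios $l_i/k_i\le\kappa$ with $k_i>0$, over all cubes. If $\alpha_n=O(n^{\kappa/2})$, pass to a subsequence on which $\alpha_nn^{-\gamma'/2}$ converges in $[0,\infty]$ for each $\gamma'\in\Gamma$. A finite limit forces the limits at larger exponents to be zero, and a positive limit forces those at smaller exponents to be infinite. The subsequence therefore has a type.

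Now fix a sequence of type $(\gamma,c)$. Its defining property also holds for every $\gamma'>\kappa$, both limits being zero.

*Step 1: the penalty.* For $u\in U$ with $\delta(u)=0$, let $\tilde\rho(u)$ be the lower limit of $r/\delta^\gamma$ at $u$ over points with $\delta>0$. By compactness, $\rho_\gamma(s)$ is the minimum of $\tilde\rho(u)$ over such $u$ with $s(u)=s$.

For $t>0$, call $u_n$ admissible if $u_n\to u$ and $\sqrt n\,\delta(u_n)\to t$. Admissible sequences exist on the segment from $u$ to the center of its cube. We claim that

$$\liminf\alpha_nr(u_n)\ge c\tilde\rho(u)t^\gamma\tag{C.1}$$

for all admissible sequences, and that $\alpha_nr(u_n)$ converges to the right side for at least one.

Consider the ratios $l_i/k_i\in[0,\infty]$ over indices with $u_i=0$ and $(k_i,l_i)\ne(0,0)$. Let $\gamma_-<\infty$ be the smallest and $\gamma_+$ the largest. We use the identity

$$\alpha_nr=(\alpha_nn^{-\gamma'/2})\,(\sqrt n\,\delta)^{\gamma'}\,(r/\delta^{\gamma'})$$

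in four cases.

1. If $\gamma_-=\gamma_+=\gamma'$, then $r/\delta^{\gamma'}$ has a finite nonzero limit $a$ at $u$. Along every admissible sequence, both sides of equation C.1 are $0$, $cat^\gamma$, or $a\cdot\infty$, according as $\gamma<\gamma'$, $\gamma=\gamma'$, or $\gamma>\gamma'$, and the lower limit is a limit.
2. If $\gamma_-<\gamma_+$ and $r_0<0$, then $\gamma_-\ge\kappa$, so $r/\delta^\kappa\to0$. Since $\alpha_n=O(n^{\kappa/2})$ and $\gamma\le\kappa$, the penalty tends to zero and $\tilde\rho(u)=0$.
3. If $\gamma_-<\gamma_+\le\gamma$ and $r_0>0$, then $r/\delta^{\gamma_+}\to\infty$ and $\lim\alpha_nn^{-\gamma_+/2}>0$. Both sides are $+\infty$.
4. If $\gamma_-<\gamma_+$, $\gamma<\gamma_+$, and $r_0>0$, the penalty is nonnegative. Let $i$ attain $\gamma_+$. If $k_i=0$, approach $u$ within the face $u_i=0$, on which $r=0$. If $k_i>0$, case 1 gives the value zero at interior points of this face, which are arbitrarily close to $u$; we then use lower semicontinuity and a diagonal sequence. In either event, $\tilde\rho(u)=0$ and some admissible sequence has penalty tending to zero.

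*Step 2: the minimizers.* Let $\chi_n\to\chi$ in $C(U)$. Form $F_n$ with $\chi_n$ in place of $\xi_n$, and form $Y$ from equation 2.5 with $\chi(u)$ and $\tilde\rho(u)$, on the set $\delta(u)=0$. Step 1 and $F_n(\theta^*)=0$ give $\limsup\min F_n\le\inf Y$.

If $u_n$ minimizes $F_n$, then $t_n=\sqrt n\,\delta(u_n)$ is bounded by equation 2.4. Along a subsequence with $(t_n,u_n)\to(t,u)$, we have $\liminf F_n(u_n)\ge Y(t,u)$. This follows from equation C.1 when $t>0$, and from $\alpha_nr(u_n)\ge-Ct_n^\kappa$ when $t=0$. Thus every limit point minimizes $Y$, and $\min Y$ is finite.

*Step 3: uniqueness.* We use a variant of the gaussian uniqueness argument of Kim and Pollard (1990). Fix $j$ and condition on all variables in equation A.2 except $\omega_j$. Then $\min Y_{\gamma,c}$ is a finite concave function of $\omega_j$, and each minimizer $(t,s)$ supplies the supergradient $-t\langle s,e_j\rangle$. A concave function is differentiable almost everywhere. Almost surely, therefore, all minimizers share $t\langle s,e_j\rangle$ for every $j$. By equation A.2, they share $t\xi(s)$.

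Let $P$ be the penalty term at a minimizer, with $P=0$ if $t=0$. Stationarity in $t$ gives $t^2-t\xi(s)+\gamma P=0$, which also holds at $t=0$. Consequently,

$$\min Y_{\gamma,c}=-\tfrac12t^2+(1-\gamma)P,\qquad(1-\tfrac\gamma2)t^2=(1-\gamma)t\xi(s)-\gamma\min Y_{\gamma,c}.\tag{C.2}$$

The second identity determines $t$.

*Step 4: expectations.* Let $t_n^+(\alpha,\chi)$ and $t_n^-(\alpha,\chi)$ be the largest and smallest values of $\sqrt n\,\delta$ among the minimizers of $F_n$ formed with $\chi$. They are semicontinuous in $\chi$, hence measurable. Suppose that $\xi_n'$ converges in law to $\xi\circ s$ and $\sup_nE\|\xi_n'\|^6<\infty$. Steps 2 and 3 and the extended continuous mapping theorem (van der Vaart, 1998, theorem 18.11) show that $t_n^\pm(\alpha_n,\xi_n')$ converges in law to $T_{\gamma,c}$. Equation 2.4 gives uniform integrability, so

$$E[t_n^\pm(\alpha_n,\xi_n')^2]\to E[T_{\gamma,c}^2].\tag{C.3}$$

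Taking $\xi_n'=\xi_n$ proves the lemma. Every step applies equally to subsequences. ∎

## Appendix D. Proof of Theorem 1

We first compare the scales. Let $\gamma<\kappa$. Then $P\ge0$ and $\gamma<1$, so equation C.2 gives $\min Y_{\gamma,c}\ge-\frac12T_{\gamma,c}^2$. If $\rho_\gamma(s)=0$, the choice $t=\xi(s)_+$ gives $\min Y_{\gamma,c}\le-\frac12\xi(s)_+^2$. Since $\rho(s)<\infty$ implies $\rho_\gamma(s)=0$,

$$T_{\gamma,c}\ge\sup_{\rho_\gamma(s)=0}\xi(s)_+\ge T_0.\tag{D.1}$$

Suppose that $\alpha_nn^{-\kappa/2}\to c\in[0,\infty]$. There are three cases.

- If $c=0$, lemma 3 and equation D.1, applied to subsequences, give $\liminf n\mathcal E_n(\alpha_n)\ge R(0)$.
- If $0<c<\infty$, lemma 3 gives $n\mathcal E_n(\alpha_n)\to R(c)$.
- If $c=\infty$, equation 2.4 gives $\bar t\to\infty$ in probability, so $n\mathcal E_n(\alpha_n)\to\infty$.

Given positive $c_j\to c\in(0,\infty]$, choose increasing $n_j$ with $|n_j\mathcal E_{n_j}(c_jn_j^{\kappa/2})-R(c_j)|<1/j$. The last two cases show that $R$ is continuous on $(0,\infty)$ and tends to infinity.

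For continuity at zero, note that $Y_{\kappa,c}(t,s)\ge\frac12t^2-tT_0-cC_1t^\kappa$. For $c\le1$, this gives $T_{\kappa,c}\le C(1+T_0)$ and

$$\tfrac12(T_{\kappa,c}-T_0)^2\le\min Y_{\kappa,c}+\tfrac12T_0^2+cC_1T_{\kappa,c}^\kappa.$$

Testing $t=\xi(s)_+$ at points with $\rho(s)<\infty$ shows that $\limsup_{c\downarrow0}\min Y_{\kappa,c}\le-\frac12T_0^2$. Hence $T_{\kappa,c}\to T_0$, and dominated convergence gives $R(c)\to R(0)$.

The second case and continuity now give $\limsup n\inf_\alpha\mathcal E_n(\alpha)\le R^*$. Applying the three cases to subsequences of an optimal sequence gives the reverse inequality and shows that every limit point of $\alpha_nn^{-\kappa/2}$ minimizes $R$. This proves parts a and b.

Let $\kappa=1$. Minimization over $t$ gives $T_c:=T_{1,c}=\sup_{\rho<\infty}(\xi-c\rho)_+$, and this formula also gives $T_0$. It is nonnegative and convex in $c$, so $R$ is convex. If $c_1\ne c_2$ both minimized $R$, strict convexity of the square would force $T_{c_1}=T_{c_2}$ almost surely. However, $|T_c-c\,|\min\rho||\le\|\xi\|$ with $\min\rho<0$, and a centered gaussian law on $C(S)$ gives positive probability to every ball around zero. This is a contradiction.

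The concavity argument of appendix C, applied to $-\max_{S_0}\xi$, shows that $\hat s$ is unique almost surely. If $T_0>0$, then for small $c$,

$$\frac{T_c-T_0}c=\max_{s\in S_0}\Big\{\frac{\xi(s)-T_0}c-\rho(s)\Big\}.$$

As $c\downarrow0$, this decreases to $-\rho(\hat s)$ by compactness and lower semicontinuity. If $T_0=0$, then $T_c\le C_1c$. In both cases, $(T_c^2-T_0^2)/(2c)$ decreases to $-T_0\rho(\hat s)$. Monotone convergence gives $R'(0+)=-E[T_0\rho(\hat s)]$, and $c^*>0$ exactly when this derivative is negative. ∎

## Appendix E. Proof of Theorem 2

Since $|r|\le C|\theta-\theta^*|\le C\delta$, we have $\kappa=1$. Put $L_n=n^{-1}\sum_p\ell(z_p,\cdot)$, and let $\eta$ be the $C^3(\Theta)$ norm of $L_n-K$. The power series estimate of appendix A, applied in finitely many polydiscs, gives $E\eta^6=O(n^{-3})$. For fixed small $\epsilon$, the event $\eta>\epsilon$ therefore contributes $O(n^{-3})$ to all expectations below.

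If $\eta\le\epsilon$ and $0\le\lambda\le\epsilon$, then $L_n+\lambda r$ has a unique minimizer $\theta(\lambda)=\theta^*+O(\eta+\lambda)$. By the implicit function theorem, $\theta'=-(\nabla^2L_n+\lambda\nabla^2r)^{-1}\nabla r$ at $\theta(\lambda)$, and $\theta''$ is bounded. Hence

$$\frac{d^2}{d\lambda^2}K(\theta(\lambda))=q_2+O(\eta+\lambda),\qquad q_2=\nabla r^\top Q^{-1}\nabla r>0.$$

Let $\Xi=\nabla^2L_n(\theta^*)-Q$ and

$$\Delta_1=-Q^{-1}\nabla L_n(\theta^*),\qquad\Delta_2=-Q^{-1}\big(\Xi\Delta_1+\tfrac12\nabla^3K[\Delta_1\Delta_1^\top]\big).$$

Then $E\Delta_1=0$, $E[\Delta_1\Delta_1^\top]=V/n$, and $E\Delta_2=b/n$. Expanding $\nabla L_n(\hat\theta)=0$, where $\hat\theta=\theta(0)$, gives $\hat\theta-\theta^*=\Delta_1+\Delta_2+O(\eta^3)$. It follows that

$$\begin{aligned}\nabla^2L_n(\hat\theta)^{-1}\nabla K(\hat\theta)&=\Delta_1+\Delta_2+Q^{-1}\big\{\tfrac12\nabla^3K[\Delta_1\Delta_1^\top]-\Xi\Delta_1-\nabla^3K[\Delta_1\Delta_1^\top]\big\}+O(\eta^3)\\&=\Delta_1+2\Delta_2+O(\eta^3).\end{aligned}$$

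The derivative of $K(\theta(\lambda))$ at zero is thus

$$-(\Delta_1+2\Delta_2)^\top\nabla r-\Delta_1^\top\nabla^2r\,\Delta_1+O(\eta^3).$$

Put $q_1=2b^\top\nabla r+\operatorname{tr}\{V\nabla^2r\}$ and $\lambda=\alpha/n$. Taylor's formula yields

$$n^2\{\mathcal E_n(\alpha)-\mathcal E_n(0)\}=\tfrac12q_2\alpha^2-q_1\alpha+O\big((1+\alpha^2)n^{-1/2}\big),\tag{E.1}$$

uniformly while $\alpha/\sqrt n$ is bounded. Taking $\alpha=c\sqrt n$ shows that $R(c)=R(0)+q_2c^2/2$, so $c^*=0$. By theorem 1, the sequence in theorem 2 is $o(\sqrt n)$, and equation E.1 applies to it. Comparison with the constant $(q_1)_+/q_2$ shows first that the sequence is bounded and then that it converges to this constant. ∎

## Appendix F. Proof of Theorem 3

Let $\xi'$ be the empirical process of $D'$, and let $\bar X$ be the root mean square of the norms of the $B$ block processes. Both $\|\xi'\|$ and $\bar X$ have bounded sixth moments. Put

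$$t_j(a)=\sqrt N\,\delta(\bar\theta(D_j,N^a)),\qquad G(a)=\Big(\frac1B\sum_jt_j(a)^2\Big)^{1/2},\qquad e_n(a)=N\mathcal E_N(N^a)=\tfrac12E[G(a)^2].$$

Apart from a term independent of $a$, the quantity $NL_{\rm blk}(a)$ differs from $G(a)^2/2$ by at most $G(a)\|\xi'\|/\sqrt B$. Completing the square gives, for every grid point $a$,

$$G(\hat a)\le G(a)+2\|\xi'\|/\sqrt B.\tag{F.1}$$

*Step 1: moments.* Let $\hat\tau=N^{(\hat a-\kappa/2)/(2-\kappa)}\le\sqrt N$. Applying equation 2.4 to each block, and equation F.1 with $a=0$, gives

$$\hat\tau\le C(G(\hat a)+\bar X)\le C(1+\bar X+\|\xi'\|).$$

For the final training, the value of $\tau$ is $\hat\tau^{\log n/\log N}$, which has bounded fourth moments for large $n$. By equation 2.4, $nK(\bar\theta(D,\hat\alpha))$ is uniformly integrable.

*Step 2: selection.* Fix $L$. At grid points with $N^{a-\kappa/2}\le L$, independence of the blocks and equation 2.4 give $\operatorname{Var}G(a)^2\le C_L/B$. Since $J/B\to0$, Chebyshev's inequality shows that $G(a)^2/2-e_n(a)\to0$ in probability, uniformly over these points. By step 1, $\hat a$ is among them with probability arbitrarily close to one when $L$ is large.

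For every $c>0$, the condition $J/\log n\to\infty$ provides grid points $a_n$ with $N^{a_n-\kappa/2}\to c$, and hence $e_n(a_n)\to R(c)$. Equation F.1 and theorem 1 now give

$$e_n(\hat a)\to R^*\quad\text{in probability}.\tag{F.2}$$

The assertion about $\hat\alpha/n^{\kappa/2}$ follows from theorem 1b and $\log n/\log N\to1$.

*Step 3: extrapolation.* Let $\xi''$ be the process of the remaining examples, which is independent of $D'$, and put $\epsilon_n=BN/n$. Then $\xi_n=\sqrt{\epsilon_n}\,\xi'+\sqrt{1-\epsilon_n}\,\xi''$. The conditional expectation of $nK(\bar\theta(D,\hat\alpha))$ given $D'$ lies between the two values $\Phi_n^\pm(\hat a,\sqrt{\epsilon_n}\,\xi')$, where

$$\Phi_n^\pm(a,\chi)=\tfrac12E\big[t_n^\pm(n^a,\chi+\sqrt{1-\epsilon_n}\,\xi'')^2\big].$$

Take deterministic $a_n,\chi_n$ with $e_n(a_n)\to R^*$ and $\|\chi_n\|\to0$. By theorem 1 and lemma 3, every subsequence has a further subsequence on which $N^{a_n}$, at sample size $N$, has a type $(\gamma,c)$ with $\frac12E[T_{\gamma,c}^2]=R^*$. For each $\gamma'\in\Gamma$, the sequences $(a_n-\gamma'/2)\log N$ and $(a_n-\gamma'/2)\log n$ have the same limit in $[-\infty,\infty]$. Hence $n^{a_n}$ has the same type at sample size $n$, and equation C.3 gives $\Phi_n^\pm(a_n,\chi_n)\to R^*$.

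Together with equation F.2, this shows that the conditional expectation tends to $R^*$ in probability. Step 1 gives convergence of its mean. ∎

## Appendix G. Proof of Theorem 4

*Step 1: linear independence.* We extend the independence of tanh units (Sussmann, 1992) to their derivatives. Let the $w_j$ be nonzero and distinct up to sign. Suppose that

$$\sum_j\{a_j\varphi(w_j\cdot x)+\varphi'(w_j\cdot x)\,b_j\cdot x+\varphi''(w_j\cdot x)\,x^\top M_jx\},$$

with symmetric $M_j$, equals a polynomial almost surely. By analyticity, equality holds everywhere. Restrict it to $x=te$, where the numbers $|w_j\cdot e|$ are positive and distinct, and continue it to complex $t$.

For the index with the largest $|w_j\cdot e|$, the functions $\varphi,\varphi',\varphi''$ have poles of orders one, two, and three at $t=\mathrm i\pi/(2w_j\cdot e)$, where all other units are regular. Hence $a_j=b_j\cdot e=e^\top M_je=0$. Induction and the density of such $e$ show that all coefficients vanish. In particular, $\zeta\mapsto h_\zeta$ is injective, and $Q_0$ and $\Sigma$ are positive definite.

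It also follows that, at any point of $\Theta_0$ and after changing signs, the units with $w_i=w_j^*$ have output weights summing to $v_j^*$. Up to signs and permutations, the minimizers of $r$ on $\Theta_0$ are therefore the points $\theta_k$, $k\in\mathcal K$, with $k_j$ units equal to $(v_j^*/k_j,w_j^*)$ and all other units zero.

*Step 2: expansion near $\theta_k$.* For one cluster of units, omit the index $j$ and put

$$v=\sum v_i,\qquad w=\frac1v\sum v_iw_i,\qquad\tilde v_i=v_i-\frac vk,\qquad\tilde w_i=w_i-w.$$

Set $\dot v=v-v^*$, $\dot w=w-w^*$, and $M=\sum v_i\tilde w_i\tilde w_i^\top$. For the units outside the clusters, put $\beta=\sum v_iw_i$ and $\Pi=\frac12\sum(v_i^2+|w_i|^2)\ge|\beta|$. Since $v_i>0$ and $\sum v_i\tilde w_i=0$ in each cluster, the resulting $\zeta$ is $k$-feasible. Taylor expansion gives, uniformly on the support of $x$ as $\theta\to\theta_k$,

$$f-f^*=h_\zeta+o(|\zeta|+\Pi).\tag{G.1}$$

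Using $\sum\tilde w_i=-(k/v)\sum\tilde v_i\tilde w_i$, we find that the penalty of a cluster is exactly

$$\frac{v^2}{2k}+\frac k2|w|^2+\frac12\sum_i\Big\{|\tilde w_i|^2-\Big(\frac kvw\cdot\tilde w_i\Big)^2\Big\}+\frac12\sum_i\Big(\tilde v_i-\frac kvw\cdot\tilde w_i\Big)^2.$$

Let $\Pi'\ge0$ be the total of the last terms over all clusters. Since $\sum\tilde w_i\tilde w_i^\top=(k/v^*)M+o(|M|)$,

$$r=\Lambda_k(\zeta)+\Pi+\Pi'+o(|\zeta|).\tag{G.2}$$

*Step 3: computation of $\rho$.* Here $\delta=\|f-f^*\|_{L^2}$. Consider any sequence with $\delta\downarrow0$ and $r\le C\delta$. Up to symmetries, a subsequence converges to some $\theta_k$. Equation G.2 gives $\Pi=O(\delta+|\zeta|)$. Equation G.1 and injectivity then give $|\zeta|=O(\delta)$, so $r/\delta$ is bounded below. Applying this to the points in lemma 2 proves $\kappa=1$.

Along a further subsequence, $\zeta/\delta$ tends to a $k$-feasible $\zeta'$ with $\|h_{\zeta'}\|_{L^2}=1$. Moreover,

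$$s_\theta\to(y-f^*)h_{\zeta'},\qquad\liminf r/\delta\ge\Lambda_k(\zeta')+|\beta'|.$$

Conversely, let $\zeta$ be $k$-feasible. In each cluster, the rank condition allows us to choose vectors $o_1,\dots,o_k$ with $\sum o_i=0$ and $(v^*/k)\sum o_io_i^\top=M$. Set

$$v_i=\frac{v^*+\epsilon\dot v}k+\sqrt\epsilon\,\frac k{v^*}\,w^*\cdot o_i,\qquad w_i=w^*+\epsilon\dot w+\sqrt\epsilon\,\frac{v^*}{kv_i}\,o_i.$$

If $\beta\ne0$, give one remaining unit the weights determined by $v_i=|w_i|$ and $v_iw_i=\epsilon\beta$. Set all other units to zero. The coordinates of step 2 are then $\epsilon\zeta+o(\epsilon)$, with $\Pi=\epsilon|\beta|$ and $\Pi'=O(\epsilon^2)$, so the lower bound is attained.

Thus, for $\|h_\zeta\|_{L^2}=1$, the value $\rho((y-f^*)h_\zeta)$ is the minimum of $\Lambda_k(\zeta)+|\beta|$ over those $k\in\mathcal K$ for which $\zeta$ is feasible, and $\rho=\infty$ elsewhere. On these scores, $\xi=\sigma W(h_\zeta)$. Equation 2.7 and the identity $\frac12a_+^2=\max_{t\ge0}(ta-\frac12t^2)$ give equation 4.1.

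*Step 4: the explicit optimum.* In part b, each $v_j^{*2}/k_j+k_j|w_j^*|^2$ strictly increases with the integer $k_j$, so $\mathcal K=\{(1,\dots,1)\}$ and $M_j=0$. With $\eta=(\dot v_j,\dot w_j)_j+A\beta$,

$$h_\zeta=\eta^\top\psi+\beta^\top(x-A^\top\psi),\qquad\Lambda_k(\zeta)=\theta_0^\top\eta-\mu\cdot\beta.$$

The two parts of $h_\zeta$ are orthogonal. Maximizing over $\eta$ gives

$$R(c)=\frac{\sigma^2m_0}2+\frac{c^2}2\theta_0^\top Q_0^{-1}\theta_0+E[\Psi_c(\beta_c)],$$

which does not involve $H$. By strict concavity, $\beta_c$ is unique and continuous in $c$, and $|\beta_c|\le C(|\omega|+c)$. Differentiating the maximum and using dominated convergence, we obtain

$$R'(c)=c\,\theta_0^\top Q_0^{-1}\theta_0-E[\,|\beta_c|-\mu\cdot\beta_c\,].$$

Since $\beta_0=\sigma\Sigma^{-1/2}\omega$, we have $R'(0)=-E|\beta_0|<0$ and $R(0)=\sigma^2(m_0+m_1)/2$. With theorem 1c, this proves equation 4.2 and the bound on $R^*$.

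*Step 5: bounded strengths.* Let $L=H-H_0$, let $\eta\in\mathbb R^{m_0}$, and let $P$ be an odd polynomial of degree at most $2L-1$ in the first input coordinate. Place $H_0$ units at $\theta_0+\epsilon^{2L}\eta$, and give the others the input weights $(i\epsilon,0,\dots,0)$, $i=1,\dots,L$.

All odd Taylor coefficients of tanh are nonzero, and the matrix $(i^{2j-1})_{i,j\le L}$ is invertible. We can therefore choose output weights $v_i=O(\epsilon)$ so that the Taylor terms of these units through degree $2L-1$ sum to $\epsilon^{2L}P$. Then

$$f-f^*=\epsilon^{2L}(\eta^\top\psi+P)+o(\epsilon^{2L}),\qquad r\to0.$$

Hence $\rho_\gamma((y-f^*)h)=0$ for all $\gamma\le0$ and all unit vectors $h$ in a linear space, whose dimension is $m_0+L$ by step 1. Every subsequence of a bounded sequence $\alpha_n$ has a further subsequence of a type with $\gamma\le0$. Lemma 3 and equation D.1 give $\liminf n\mathcal E_n(\alpha_n)\ge\sigma^2(m_0+L)/2$. Combining this with the lower bound $R(0)$ of theorem 1b proves equation 4.3. ∎
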